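\documentclass[12pt]{iopart}
\usepackage{iopams}

\begin{document}

\title[A short derivation of the optimal modified Roland-Cerf protocol]{A short derivation of the optimal modified Roland-Cerf protocol from a single closure condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{indented}
\item[]
\end{indented}

\begin{abstract}
In this article we give a short derivation of the ``on-off'' protocol of Stefanatos and Paspalakis for perfect adiabatic passage in a two-level system with constant transverse field $\Omega$. The detuning is swept monotonically between two finite values, the local adiabaticity parameter is bounded, and the duration is minimized in the time rescaled by the energy gap. Starting from the Maximum Principle, we show that the return of the system to its adiabatic state forces one scalar integral to vanish. This closure condition replaces the determinant and propagator calculations of the original derivation, and gives one explicit equation for any number of pulses. It also proves the bang-bang form and the symmetry of the optimal control, which were previously assumed, and fixes the number of pulses, which was found numerically. We recover the original optimality condition, with one coefficient corrected, and show that the optimal pulse-sequences realize every physical duration larger than $\pi/\Omega$ as the bound is varied.
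\end{abstract}

\section{Introduction}
\label{intro}

Adiabatic passage (AP) carries a quantum system from an eigenstate of one Hamiltonian to the corresponding eigenstate of another \cite{Vitanov01}. In several applications, including the controlled-phase gate studied in Ref.~\cite{Martinis14}, the system has two levels and only its detuning can be varied. The fastest transfers in this setting use a detuning which jumps back and forth \cite{Hegerfeldt13,Hegerfeldt14}, so it is natural to ask what can be achieved with a continuous and monotonic sweep.

The Roland-Cerf (RC) protocol \cite{Roland02} is such a sweep, with a constant local adiabaticity parameter. It gives perfect fidelity only for a discrete set of durations. Stefanatos and Paspalakis proposed to switch the parameter on and off, in order to obtain perfect AP for every duration above $\pi/\Omega$ \cite{SP19a}. In Ref.~\cite{SP19b} they bounded the parameter and derived the timings of the sequence which is fastest in a rescaled time. Their derivation, the only one known to us, starts from the Maximum Principle, restricts attention to symmetric bang-bang controls, and then has three stages. A relation between the pulse durations is obtained by transporting three switching conditions to a common time and expanding a determinant, following Refs.~\cite{Sussmann87,Boscain05,Boscain06}. The final condition is obtained by multiplying propagators, separately for one, two and three ``off'' pulses. Finally, the solutions with different numbers of pulses are compared numerically.

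In the present work we keep the Maximum Principle and remove these three stages, together with the restriction on the controls. We observe that the state, the adjoint vector and their cross product form a rigid frame, and that the longitude of the field direction in this frame must return to its initial value. The resulting closure condition is a single integral. Its sign excludes singular controls, its value gives the timings, and the monotonicity of its integrand gives the number of pulses.

The formulation of the problem, and the periodic motion of the switching vector which makes the intermediate pulses equal, come from Ref.~\cite{SP19b}. The formula for the longitude is an instance of the classical quadrature for the precession angle of a free top \cite{Landau76}. Boscain, Chitour and Mason found, for a related problem, that the first pulse of an extremal starting at the pole determines the intermediate ones \cite{Boscain05,Boscain06}. An answer of the same form as ours, with an explicit number of switchings and a unique root of one equation, was obtained by Stefanatos and Li for the linear problem of transport in a harmonic trap \cite{Stefanatos14}.

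The paper is organized as follows. In Sec.~\ref{sec:problem} we formulate the problem and state its solution. In Sec.~\ref{sec:analysis} we derive the closure condition and the timings. In Sec.~\ref{sec:sequences} we find the number of pulses, prove uniqueness and determine the attainable durations. Our conclusions are in Sec.~\ref{sec:conclusion}.

\section{Minimum-time problem for the modified Roland-Cerf protocol}
\label{sec:problem}

The Hamiltonian is $H=[\Delta(t)\sigma_z+\Omega\sigma_x]/2$, with $\hbar=1$ and constant $\Omega>0$. The field angle, defined by $\cot\theta=\Delta/\Omega$, is to decrease from $\theta_i$ to $\theta_f$, where $0<\theta_f<\theta_i<\pi$. As in Refs.~\cite{Martinis14,SP19b} we introduce the rescaled time $\tau$ and the local adiabaticity parameter $u$,
\begin{equation}
d\tau=\frac{\Omega}{\sin\theta}\,dt,\qquad u=-\theta',
\end{equation}
where a prime denotes $d/d\tau$. The Bloch vector precesses about the field at unit rate in $\tau$. The adiabatic frame, with axes $(-\cos\theta,0,\sin\theta)$, $(0,-1,0)$ and $(\sin\theta,0,\cos\theta)$, turns about its second axis at rate $u$. In this frame the Bloch vector $\bi{s}$ therefore obeys $\bi{s}'=(\hat{\bi{z}}-u\hat{\bi{y}})\times\bi{s}$, that is
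\begin{equation}
\label{bloch}
s_x'=-s_y-us_z,\qquad s_y'=s_x,\qquad s_z'=us_x.
\end{equation}
Given $v>0$, we call a measurable control $0\leq u(\tau)\leq v$ \emph{admissible} if it achieves perfect AP,
\begin{equation}
\label{conditions}
\bi{s}(0)=\bi{s}(T)=\hat{\bi{z}},\qquad \int_0^Tu\,d\tau=\Theta,\qquad \Theta=\theta_i-\theta_f<\pi.
\end{equation}
The corresponding detuning is continuous and monotonic. The problem of Ref.~\cite{SP19b} is to minimize $T$.

An ``off'' pulse, $u=0$, is a rotation about $\hat{\bi{z}}$ at unit rate. An ``on'' pulse, $u=v$, is a rotation about $\bi{n}=n_z\hat{\bi{z}}-n_y\hat{\bi{y}}$ at rate $\omega$, and ``on'' pulses of total area $\Theta$ rotate through a total angle $\Phi$, where
\begin{equation}
\omega=\sqrt{1+v^2},\qquad n_y=\frac{v}{\omega},\qquad n_z=\frac{1}{\omega},\qquad \Phi=\frac{\Theta}{n_y}.
\end{equation}
The constant RC control $u=v$ is admissible exactly when $\Phi$ is a multiple of $2\pi$. In this \emph{resonant} case it is the only optimal control, since every other admissible control has $T>\Theta/v$. The rest of the solution is the following.

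\medskip\noindent\textbf{Theorem.} Let $0<\theta_f<\theta_i<\pi$ be fixed.

(a) For every nonresonant $v>0$ there is a unique admissible control of minimum duration $T$, up to sets of measure zero. It has the form ``on-off-\ldots-off-on'', with $m=\lceil\Phi/2\pi\rceil$ ``off'' pulses of equal duration $\tau_2\in(0,\pi)$. The first and last ``on'' pulses have duration $\tau_1$, and the other $m-1$ have duration $\tau_3$, where
\begin{equation}
\label{timings}
\fl \omega\tau_1=\epsilon-\delta,\qquad
\tan\frac{\tau_2}{2}=\frac{n_z\sin\delta}{n_z^2\cos\delta+n_y^2\cos\epsilon},\qquad
\omega\tau_3=2\pi-2\delta.
\end{equation}
Here
\begin{equation}
\label{area}
\epsilon=\eta+m\delta,\qquad \eta=\Phi/2-(m-1)\pi,
\end{equation}
and $\delta$ is the only solution of
\begin{equation}
\label{transcendental}
\sin^{-1}(n_y\sin\epsilon)=m\tan^{-1}\left(\frac{v\sin\delta\,\sqrt{1+v^2\cos^2\epsilon}}{1+v^2\cos\epsilon\cos\delta}\right)
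\end{equation}
in the range
\begin{equation}
\label{range}
0<\delta<\epsilon<\pi,\qquad v^2|\cos\epsilon|<1.
\end{equation}

(b) As $v$ runs over $(0,\infty)$, the minimum rescaled duration $T$ takes exactly the values larger than $\pi$. The duration of the same controls in the original time takes every value larger than $\tilde{T}_0=(\pi/\Omega)\sin[(\theta_i+\theta_f)/2]$, and in particular every value larger than $\pi/\Omega$.
\medskip

Before turning to the proof we check that an optimal control exists. An ``on'' pulse of area $\Theta/2$ takes the north pole to a point with
\begin{equation*}
s_x=-n_y\sin(\Phi/2),\qquad s_y=-n_yn_z[1-\cos(\Phi/2)].
\end{equation*}
Equations (\ref{bloch}) are invariant under time reversal combined with $s_x\to-s_x$, so the same pulse takes the mirror image of this point to the pole. An ``off'' pulse joins the two points, and we obtain an admissible control for every $v$. When $\Phi<2\pi$, the only suitable ``off'' duration below $2\pi$ is
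\begin{equation}
\label{one_off}
\tau_2=2\tan^{-1}[\omega\cot(\Phi/4)].
\end{equation}
We can now use Filippov's theorem \cite[Ch.~10]{Agrachev04}: if a smooth system is affine in a control taking values in a compact interval, and its trajectories stay in a compact set for bounded times, then every reachable point can be reached in minimum time. Our system, with state $(\bi{s},\int u\,d\tau)\in S^2\times\mathbb{R}$, meets these conditions.

\section{Analysis of the optimal solution with a closure condition}
\label{sec:analysis}

Consider an optimal control in the nonresonant case. The Maximum Principle for minimum-time problems on a manifold, see Ref.~\cite{Pontryagin} and Ref.~\cite[Ch.~12]{Agrachev04}, here states the following. There are an adjoint vector $\blambda(\tau)\perp\bi{s}(\tau)$ and a constant $\mu$, not both zero, such that for almost every $\tau$ the control maximizes
\begin{equation}
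\label{Hc}
\fl H_c=\blambda\cdot[(\hat{\bi{z}}-u\hat{\bi{y}})\times\bi{s}]+\mu u=\phi_z+u(\mu-\phi_y),\qquad \bphi=\bi{s}\times\blambda,
\end{equation}
over $0\leq u\leq v$, and the maximum is a constant $c\geq0$. Since the flow consists of rotations, the adjoint equation for $\blambda$ is again Eq.~(\ref{bloch}), and $\bphi$ obeys it too. Maximization gives
\begin{equation}
\label{rule}
u=v\quad\mbox{for}\quad\phi_y<\mu,\qquad u=0\quad\mbox{for}\quad\phi_y>\mu.
\end{equation}
If $\blambda$ vanished we would have $u\equiv0$ or $u\equiv v$, and neither is admissible. We may thus normalize the multipliers so that $\bi{s},\blambda,\bphi$ form an orthonormal frame. At both ends $\bi{s}=\hat{\bi{z}}$, hence
\begin{equation}
\label{ends}
\lambda_z=\phi_z=0\qquad\mbox{at}\quad\tau=0,\,T.
\end{equation}

We start with the closure condition. Since $|s_z'|\leq u\sqrt{1-s_z^2}$, the polar angle of $\bi{s}$ changes at a rate of at most $u$. A trip to the equator and back would need pulse area at least $\pi>\Theta$, so $s_z>0$ at all times. Consequently $1-\phi_z^2=s_z^2+\lambda_z^2>0$, and the angle $\ell=\tan^{-1}(\lambda_z/s_z)$ is well defined. It is the longitude of the field direction $\hat{\bi{z}}$ in the moving frame, with $\bphi$ as the polar axis. From Eq.~(\ref{bloch}),
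\begin{equation*}
\ell'=\frac{u(s_z\lambda_x-s_x\lambda_z)}{s_z^2+\lambda_z^2}=\frac{u\phi_y}{1-\phi_z^2}.
\end{equation*}
But $\ell$ vanishes at both ends, thus
\begin{equation}
\label{closure}
\int_0^T\frac{u\phi_y}{1-\phi_z^2}\,d\tau=0.
\end{equation}

We next show that the control is bang-bang. Suppose that $\mu\leq0$. Then $u\phi_y\leq0$ by Eq.~(\ref{rule}), and Eq.~(\ref{closure}) gives $\phi_y=0$ almost everywhere on the set where $u>0$. This set has positive measure, and almost everywhere on it we also get $\phi_x=\phi_y'=0$, contradicting $\phi_z^2<1$. Therefore $\mu>0$. Now, at any time when $\phi_y=\mu$ we have $\phi_z=c\geq0$, so $\phi_y''=-\phi_y-u\phi_z<-\mu/2$ almost everywhere nearby. By strict concavity such times are isolated, hence finite in number, and the control is a finite sequence of ``on'' and ``off'' pulses. It begins and ends with an ``on'' pulse, because waiting at the pole only adds time. Let $m\geq1$ be the number of ``off'' pulses.

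During an ``off'' pulse $\bphi$ turns about $\hat{\bi{z}}$ inside the half-space $\phi_y>\mu>0$, starting and finishing on its boundary. The pulse thus lasts less than $\pi$ and changes $\phi_x>0$ to $-\phi_x$. The tangent of half its duration is the initial value of $\phi_x/\phi_y$. During the ``on'' pulses, $H_c=c$ reads $\omega\,\bi{n}\cdot\bphi=c-\mu v$. All of them therefore lie on the same circle $\bi{n}\cdot\bphi=\cos\rho$, where $0<\rho<\pi$ because $\phi_x\neq0$ at the switchings. We parametrize this circle as
\begin{equation}
\label{circle}
\eqalign{
\phi_x=-\sin\rho\sin\xi,\cr
\phi_y=n_z\sin\rho\cos\xi-n_y\cos\rho,\cr
\phi_z=n_y\sin\rho\cos\xi+n_z\cos\rho,}
\end{equation}
with $\xi'=\omega$. The part with $\phi_y\leq\mu$ is an arc $\delta\leq\xi\leq2\pi-\delta$, with $0<\delta<\pi$. Every ``off'' pulse takes $\bphi$ from the end of this arc back to its beginning, and every intermediate ``on'' pulse traverses the whole arc. By Eq.~(\ref{ends}), each of the initial and final values $\xi_0,\xi_T$ equals $\epsilon$ or $2\pi-\epsilon$, where
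\begin{equation}
\label{rho}
\cot\rho=-v\cos\epsilon,\qquad \delta\leq\epsilon\leq\pi.
\end{equation}
The length of the arc, and the ratio $\phi_x/\phi_y$ at its end, give the expressions for $\tau_3$ and $\tau_2$ in Eq.~(\ref{timings}).

It remains to evaluate the integral (\ref{closure}). Since $\phi_y$ is positive at the switchings, the integral can vanish only if $\phi_y$ takes both signs on the circle. This means that $n_z\sin\rho>n_y|\cos\rho|$, or $v^2|\cos\epsilon|<1$. We can then define
\begin{equation}
\label{G}
\fl G(\xi)=\tan^{-1}\frac{P}{Q},\qquad P=n_y\sin\xi,\qquad Q=n_z\sin\rho-n_y\cos\rho\cos\xi>0,
\end{equation}
a function which is odd, $2\pi$-periodic and positive on $(0,\pi)$. Equation (\ref{circle}) gives $P^2+Q^2=1-\phi_z^2$ and $Q\,\partial_\xi P-P\,\partial_\xi Q=n_y\phi_y$, so
\begin{equation}
\label{w}
w(\xi)\equiv\frac{\partial G}{\partial\xi}=\frac{n_y\phi_y}{1-\phi_z^2}.
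\end{equation}
Only the ``on'' pulses contribute to Eq.~(\ref{closure}), and for them $u\,d\tau=n_y\,d\xi$. Adding their contributions we find
\begin{equation*}
G(\xi_T)-G(\xi_0)=2mG(\delta).
\end{equation*}
The right side is positive, while each of $G(\xi_0),G(\xi_T)$ equals $\pm G(\epsilon)$. The only possibility is $\xi_T=\epsilon<\pi$ and $\xi_0=2\pi-\epsilon$. The first and last pulses thus have the same duration, $\omega\tau_1=\epsilon-\delta>0$, and
\begin{equation}
\label{key}
G(\epsilon)=mG(\delta).
\end{equation}
With $\rho$ from Eq.~(\ref{rho}), this is Eq.~(\ref{transcendental}). The area condition $2\omega\tau_1+(m-1)\omega\tau_3=\Phi$ is Eq.~(\ref{area}). Every optimal control therefore satisfies Eqs.~(\ref{timings})--(\ref{range}) for some $m$, which completes the reduction to a single transcendental equation.

\section{Number of pulses and durations of the optimal sequences}
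\label{sec:sequences}

In this section we first show that no comparison between candidates is needed. Take any solution of Eq.~(\ref{key}) in the range (\ref{range}), with $\rho$ given by Eq.~(\ref{rho}). For $0\leq\xi\leq\epsilon$ the functions $\phi_y$ and $\phi_z\geq0$ of Eq.~(\ref{circle}) are strictly decreasing. On this interval $w$ is thus strictly decreasing as long as it is positive, and is negative after any zero. Since $\int_\delta^\epsilon w\,d\xi=(m-1)G(\delta)\geq0$, we must have $w(\delta)>0$. Hence $w>w(\delta)$ on $[0,\delta)$ and $w<w(\delta)$ on $(\delta,\epsilon]$, so that
\begin{equation*}
\fl (m-1)\,\delta\,w(\delta)\leq(m-1)\int_0^\delta w\,d\xi=\int_\delta^\epsilon w\,d\xi<(\epsilon-\delta)\,w(\delta).
\end{equation*}
We conclude that
\begin{equation}
\label{strict}
m\delta<\epsilon,\qquad w(\epsilon)<w(\delta).
\end{equation}
The first inequality gives $0<\eta<\pi$ in Eq.~(\ref{area}), that is $m=\lceil\Phi/2\pi\rceil$.

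The second inequality gives uniqueness. With this $m$, regard $\epsilon$, $\rho$ and $E=G(\epsilon)-mG(\delta)$ as functions of $\delta$ through Eqs.~(\ref{area}) and (\ref{rho}). The range (\ref{range}) is an open interval of $\delta$, on which $d\rho/d\delta<0$. Since $\partial_\rho Q=\phi_z$, we have $\partial_\rho G=-P\phi_z/(1-\phi_z^2)$, which is zero at $\xi=\epsilon$ and negative at $\xi=\delta$. At every zero of $E$, therefore,
\begin{equation}
\label{slope}
\frac{dE}{d\delta}=m[w(\epsilon)-w(\delta)]-m\,\partial_\rho G(\delta)\,\frac{d\rho}{d\delta}<0.
\end{equation}
It follows that $E$ has at most one zero. It has one because an optimal control exists, and part (a) is proved.

For part (b), the durations of the optimal sequence in the rescaled and the original time are
\begin{equation}
\label{durations}
\fl T=\frac{\Theta}{v}+m\tau_2,\qquad
\tilde{T}=\frac{1}{\Omega}\int_0^T\sin\theta\,d\tau=\frac{\cos\theta_f-\cos\theta_i}{\Omega v}+\frac{\tau_2}{\Omega}\sum_{j=1}^m\sin\vartheta_j,
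\end{equation}
where $\vartheta_j=\theta_i-v[\tau_1+(j-1)\tau_3]$. Between resonances both are continuous in $v$, by Eq.~(\ref{slope}) and the implicit function theorem. At a resonance $\Phi=2k\pi$ we need $\tau_2\to0$. Near such a point $n_y=\Theta/\Phi<1/2$, so $v^2<1/3$, and by Eq.~(\ref{timings}) it suffices that $\delta\to0$. When $\Phi$ approaches $2k\pi$ from below, $m\delta<\pi-\eta\to0$. When it approaches from above, $m\geq2$ and $\eta\to0$. A positive limit point of $\delta$ would then solve Eq.~(\ref{key}) with $\epsilon=m\delta$, and with $\epsilon<\pi$ because $G(\pi)=0$. This contradicts Eq.~(\ref{strict}), so $T$ and $\tilde{T}$ are continuous for all $v>0$.

Both durations diverge as $v\to0$. For $v\to\infty$ we have $\Phi\to\Theta$ and $m=1$, while $\tau_2\to\pi$ by Eq.~(\ref{one_off}). Thus $T\to\pi$ and $\tilde{T}\to\tilde{T}_0$, and all larger values are attained. Finally, an optimal control remains admissible when $v$ is increased, but it is no longer optimal, since it never takes the new maximum value. So $T$ is strictly decreasing in $v$ and always exceeds $\pi$. This completes the proof of the theorem.

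As an illustration we take the example of Ref.~\cite{SP19b}, a sweep from $\Delta=-10\Omega$ to $\Delta=10\Omega$ with $v=0.35$. Here $\Phi\approx8.91$, so $m=2$. Equation (\ref{transcendental}) gives $\delta\approx0.396$, and then $\tau_1\approx1.61$, $\tau_2\approx0.886$, $\tau_3\approx5.18$ and $T\approx3.24\pi$.

We end this section by recovering the optimality condition of Ref.~\cite{SP19b}, which concerns $m\geq2$. Using the expressions for $\tau_1$ and $\tau_3$ in Eq.~(\ref{timings}), we have
\begin{eqnarray*}
A&\equiv&n_z(1-\cos\omega\tau_3)=2n_z\sin^2\delta,\\
B&\equiv&n_y^2\sin\omega\tau_1+n_z^2\sin\omega\tau_3+n_y^2\sin[\omega(\tau_3-\tau_1)]\\
&=&-2\sin\delta\,(n_z^2\cos\delta+n_y^2\cos\epsilon).
\end{eqnarray*}
Our expression for $\tau_2$ is therefore $\tan(\tau_2/2)=-A/B$, or
\begin{equation}
\label{optimality}
A\sin\tau_2+B(1-\cos\tau_2)=0.
\end{equation}
This is Eq.~(54) in the arXiv version of Ref.~\cite{SP19b}, except that the coefficient $A$ printed there contains the additional term $n_y^2(n_y-n_z)(1-\cos\omega\tau_1)(1-\cos\omega\tau_3)$. That term should be absent. It comes from the Bloch vector in Eq.~(52) of that work, whose first two components contain $n_y^2$ where the rotation about $\bi{n}$ gives $n_yn_z$. With this replacement, the determinant computed there also yields Eq.~(\ref{optimality}). The correction affects the optimal timings but not the perfect fidelity of the sequences in Ref.~\cite{SP19b}, which is imposed by a separate equation.

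\section{Conclusion}
\label{sec:conclusion}

We have derived the optimal modified Roland-Cerf protocol from the Maximum Principle and one closure condition, with no determinant and no products of propagators. For a monotonic sweep between finite detunings with bounded local adiabaticity parameter, the symmetric ``on-off'' sequence is the unique control of minimum rescaled duration. Its number of pulses is explicit, and its timings follow from the unique root of one equation. As the bound is varied, these sequences achieve perfect adiabatic passage for every physical duration larger than $\pi/\Omega$.

\end{document}
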